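# Distribution-Free Lower Bounds for Conditional Mutual Information: A Collision Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much conditional mutual information can be certified from $n$ tasks with $m$ samples each, when nothing is known about the task distributions or the meaning of their symbols. Nothing can be certified if $m\le2$. For $m\ge3$, the answer is $\frac12\ln(nm^3)$ nats, up to an additive $O(\ln\ln(nm))$ term. An explicit certificate based on collision counts attains this value, and the converse holds for every collection of tasks. Three samples per task therefore suffice to certify arbitrarily large information, whereas conditional InfoNCE stops at $\ln m$. For a single task, the $2\ln m$ limit of McAllester and Stratos becomes a sharp $\frac32\ln m$ for label-invariant bounds. For noiseless tasks, we also identify the exact fraction of the information that can be certified.

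## 1 Introduction

Many data sets contain a few observations from each of many contexts: examples from a few-shot task, responses to a prompt, or annotations of an item. The dependence between two variables within a context $Z$ is measured by the conditional mutual information $I(X;Y|Z)$. A claim that this dependence is strong calls for a lower confidence bound on it.

Two obstacles are known. If contexts never repeat, even conditional independence cannot be tested without assumptions [1]. If there is a single context, no distribution-free bound from $m$ samples can exceed about $2\ln m$ [2]. On the positive side, conditional InfoNCE [3] uses repeated samples from each context, but it needs a good critic and never exceeds $\ln m$. These results leave a basic question unanswered. *If the relation between $X$ and $Y$ changes arbitrarily from task to task, can many tasks compensate for few samples per task, and at what rate?*

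We answer this question for discrete variables on unrestricted alphabets. Our contributions are the following.

**A critic-free certificate.** We bound the conditional mutual information from below using only the numbers of repeated symbols and repeated pairs within tasks (Theorems 5.1 and 5.2). The bound is valid for all tasks and reaches $\frac12\ln(nm^3)-O(\ln\ln(nm))$.

**A matching converse.** No label-invariant method exceeds $\frac12\ln(nm^3)+O(\ln\ln(nm))$ on any collection of tasks (Theorem 5.3). Every other method obeys the same limit after a worst-case renaming of symbols. The proof replaces an arbitrary joint distribution by a random one with little information and almost the same repetition patterns.

**An exact instance-wise law.** For noiseless tasks with a limiting probability profile, the certifiable fraction of the information is one minus a Christoffel function of the profile (Theorem 6.1). It improves in steps, when collisions of order $3,5,7,\dots$ become observable.

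## 2 Related Work

**Limits on measuring information.** The closest work is McAllester and Stratos [2], extended to $f$-information in [4]. Their argument passes through entropy and is written for bounds computed from repetition counts. For entropy, pair collisions attain the order $2\ln m$. We show that mutual information is strictly harder for label-invariant bounds, and we determine the dependence on the number of tasks.

**Variational lower bounds.** InfoNCE [5, 6] and its conditional version [3] are capped by the logarithm of the number of candidates. Song and Ermon [7] raise this cap by pooling negative samples. These methods need a critic that recognizes matching pairs. In our setting, such a critic cannot be transferred between tasks.

**Conditional independence.** Shah and Peters [1] prove hardness for continuous contexts, and Canonne et al. [8] give testers on finite domains. Aznag et al. [9] show that four samples are needed to estimate any nontrivial information measure without bias. These works do not bound how large a certified value can be.

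**Symmetric properties.** Estimating entropy on $K$ symbols takes order $K/\ln K$ samples in the worst case [10, 11]. Batu and Canonne [12] compare pair and triple collisions to test uniformity on an unknown support, and our three-sample certificate builds on this comparison. We also use collision estimators of power sums [13], moment matching [14, 15], and quadrature ideas from species estimation [16]. One step of our converse is a local-dependence estimate in the style of [17]. The main new difficulty is that a joint distribution is a weighted bipartite graph, so a rare symbol cannot be modified without affecting its neighbours.

## 3 Preliminaries

**Basic notations.** Logarithms are natural, and $\mathrm{TV}$ is total variation distance. The letter $C$ denotes universal constants, and $C_\delta$ denotes constants depending only on $\delta$.

A *task* is a finitely supported distribution $\mu$ on $[0,1]^2$. The interval only serves as a supply of names. Values of $X$ and of $Y$ are called *symbols*, and the two kinds are regarded as distinct. A pair of positive mass is a *cell*. We write $\mu^X,\mu^Y$ for the marginals and
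$$I(\mu)=\sum_{x,y}\mu(x,y)\ln\frac{\mu(x,y)}{\mu^X(x)\mu^Y(y)} .$$

**Definition 3.1.** The *pattern* of a sample $(X_j,Y_j)_{j\le m}$ is the pair of partitions of $[m]$ given by equality of the $X_j$ and by equality of the $Y_j$. A *relabeling* of a task renames its $X$-symbols and its $Y$-symbols by two injections.

**The single-task limit.** We recall the known bound for comparison.

**Theorem 3.1** (McAllester and Stratos [2]). *Let $m\ge50$. Suppose a function $B$ of $m$ samples satisfies $B\le I(\mu)$ with probability at least $0.99$ under every joint distribution $\mu$. Then, under every joint distribution, $B\le2\ln m+5$ with probability at least $0.96$.*

## 4 Problem Setup

There are $n$ unknown tasks $\mu_{1:n}$, and we observe $m$ independent samples from each. The target is
$$\bar I=\frac1n\sum_{i=1}^nI(\mu_i)=I(X;Y|Z),\qquad Z\text{ uniform on }[n].$$
Tasks drawn from an environment are treated at the end of Section 5. Throughout, $0<\delta<1/4$ and
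$$T=nm^3 .$$

### Certificates & Their Ceiling

A *$\delta$-certificate* is a possibly randomized function $B$ of the data such that $\Pr[B>\bar I]\le\delta$ for all $\mu_{1:n}$. It is *symmetric* if it sees the data only through the $n$ patterns.

The *ceiling* $\mathsf C_\delta(n,m)$ is the supremum of the numbers $c$ with the following property. There are a $\delta$-certificate $B$, not necessarily symmetric, and tasks $\mu_{1:n}$ such that $\Pr[B>c]\ge1/2$ however the individual tasks are relabeled. Thus the tasks may be as favourable as possible, but the names of their symbols give no help.

### Collision Probabilities

For $r\ge2$, define
$$S_r=\frac1n\sum_i\sum_{x,y}\mu_i(x,y)^r,\qquad A_X=\frac1n\sum_i\sum_x\mu_i^X(x)^2,\qquad A_Y=\frac1n\sum_i\sum_y\mu_i^Y(y)^2 .$$
For $r\le m$, let $\hat S_r$ be the fraction of within-task $r$-subsets of samples that consist of $r$ identical pairs. Let $\hat A_X$ and $\hat A_Y$ be the fractions of within-task $2$-subsets with equal $X$ and with equal $Y$. These estimators are unbiased.

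## 5 Sharp Bounds on Certifiable Information

### 5.1 A Certificate from Collision Counts

For a polynomial $q$ with $q(0)=1$, write $1-q(u)^2=\sum_{j\ge1}c_ju^j$ and set
$$F(q)=\sum_{j\ge1}c_jS_{j+1},\qquad \theta(q)=\sup_{u>0}\frac{(1-q(u)^2)_+}{u}<\infty .$$

**Theorem 5.1.** *For all tasks, all such $q$, and all $\ell\ge0$ with $e^\ell\,\theta(q)A_XA_Y\le1$,*
$$\bar I\ \ge\ \frac1n\sum_i\min\{I(\mu_i),\ell\}\ \ge\ \ell F(q)-\frac32 .$$

The proof is in Appendix B.1. The choice $q(u)=1-uS_2/S_3$ gives the closed form
$$\bar I\ \ge\ \frac{S_2^2}{S_3}\,\ln\frac{S_3}{2S_2A_XA_Y}-\frac32 .$$

To obtain a certificate, let $h_r(0)=0$ and, for $S>0$,
$$h_r(S)=S\sqrt{\frac{2^r}{\delta}\Big[\big(1+r(nm^rS)^{-1/r}\big)^r-1\Big]} .$$
The confidence set for $S_r$ is $\{S\ge0:|\hat S_r-S|\le h_r(S)\}$. The sets for $A_X$ and $A_Y$ are defined in the same way with $h_2$, and have maxima $\bar A_X$ and $\bar A_Y$. Let $\underline F(q)$ be the smallest value of $F(q)$ as each $S_r$ ranges over its set. Define
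$$B^\star=\max\Big\{0,\ \sup_{q,\ell}\ \ell\,\underline F(q)-\tfrac32\Big\},$$
where $q(0)=1$, $\deg q\le(m-1)/2$, $0\le\ell\le2\ln T$ and $e^\ell\theta(q)\bar A_X\bar A_Y\le1$.

**Theorem 5.2.** *Let $m\ge3$. Then $B^\star$ is a symmetric $\delta$-certificate. Moreover, whenever $TS_3\ge\ln^6T$, with probability at least $1-\delta$,*
$$B^\star\ \ge\ \frac{S_2^2}{S_3}\,\ln\frac{S_3}{S_2A_XA_Y}-C_\delta .$$

The proof is in Appendix B.2.

**Discussion.** Suppose each task is uniform on $K$ cells and has uniform marginals on $K_X$ and $K_Y$ symbols. Then $B^\star\ge\bar I-C_\delta$ as soon as $K\le\sqrt T/\ln^3T$. This can hold with $m=3$, when almost no task contains a repeated symbol and no individual task can be learned.

### 5.2 A Converse for All Tasks

**Theorem 5.3.** *Let $B$ be a symmetric $\delta$-certificate, and let $\mu_{1:n}$ be arbitrary.*

1. *If $m\le2$, then $\Pr[B>0]\le\delta$.*
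2. *If $m\ge3$, then*
$$\Pr\Big[B>\tfrac12\ln\tfrac T\delta+3\ln\ln\tfrac T\delta+C\Big]\le2\delta .$$

The proof is in Appendix B.3. Lemma A.2 transfers this bound to arbitrary certificates under relabeling. Applying Theorem 5.2 to $X=Y$ uniform on $\lfloor\sqrt T/\ln^3T\rfloor$ symbols, for large $T$, then gives our main result.

**Corollary 5.4.** *We have $\mathsf C_\delta(n,m)=0$ for $m\le2$. For all $n\ge1$ and $m\ge3$,*
$$\Big|\,\mathsf C_\delta(n,m)-\tfrac12\ln(nm^3)\Big|\ \le\ 3\ln\ln(nm^3)+C_\delta .$$

**Discussion.** Pair collisions can show that an entropy is large. They cannot show that most of the mass is dependent, since a small dependent part with larger atoms produces equally many pairs. Triples rule out this explanation. With $K$ equally likely cells, the expected number of triples is of order $nm^3/K^2$, which gives the threshold $K\approx\sqrt T$.

**Relation with previous work.** For $n=1$, Corollary 5.4 lowers the coefficient in Theorem 3.1 from $2$ to $3/2$ for symmetric certificates, and shows that $3/2$ is attained. The relabeling requirement matters. If the matching between $X$-symbols and $Y$-symbols is known in advance, the problem reduces to bounding an entropy, and our converse does not apply.

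**Random tasks.** Suppose the tasks are drawn independently from an environment $\tau$ [18], taken to have countable support, and the target is $\mathbb E_{\mu\sim\tau}I(\mu)$. Appendix B.2 shows that $B^\star\le\frac1n\sum_i\min\{I(\mu_i),2\ln T\}$ with probability at least $1-\delta$. By Hoeffding's inequality,
$$B^\star-\ln T\sqrt{2\ln(1/\delta)/n}$$
is a $2\delta$-certificate for the new target. Theorem 5.3 holds unchanged, because its proof modifies each task independently and bounds the information of every modified task surely. For $n\ge\ln^2T$, symmetric certificates therefore obey the same law.

## 6 The Certifiable Fraction of a Given Task

Consider a sequence of problems indexed by $K\to\infty$, where $n$ and $m$ may depend on $K$. All tasks are relabelings of a single task $\mu^{(K)}$.

**Assumption 1.** *The task $\mu^{(K)}$ has at most $K$ cells, each of mass $O(1/K)$. The law $\nu_K$ of $K\mu^{(K)}(X,Y)$ under $(X,Y)\sim\mu^{(K)}$ converges weakly to a law $\nu$.*

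A task is *noiseless* if no two cells share a symbol. In that case Assumption 1 gives $\bar I=\ln K-O(1)$. Define
$$\Gamma_r=\frac{n\binom mr}{K^{r-1}},\qquad \Lambda_s(\nu)=\min_{\deg q\le s,\ q(0)=1}\int q^2\,d\nu .$$
The expected number of $r$-fold collisions is of order $\Gamma_r$. The quantity $\Lambda_s(\nu)$ is the Christoffel function of $\nu$ at zero.

**Theorem 6.1.** *Suppose Assumption 1 holds, and fix $s\ge0$ and $\varepsilon>0$.*

1. *Let $\ell_K=-\ln(KA_XA_Y)$. If $m\ge3$, $\ell_K\to\infty$ and $\Gamma_{2s+1}\to\infty$, then for large $K$,*
$$\Pr\big[B^\star\ge(1-\Lambda_s(\nu)-\varepsilon)\,\ell_K\big]\ge1-\delta .$$
2. *If the tasks are noiseless and $\Gamma_{2s+3}\to0$, then every sequence of symmetric $\delta$-certificates satisfies*
$$\limsup_K\ \Pr\big[B>(1-\Lambda_s(\nu)+\varepsilon)\ln K\big]\le\delta .$$

The proof is in Appendix B.4. For noiseless tasks, $\ell_K=\ln K-O(1)$. When both parts apply, the certifiable fraction is therefore exactly $1-\Lambda_s(\nu)$. The certificate $B^\star$ attains it without knowing $K$, $s$ or $\nu$.

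**Example.** Let $X=Y$ take the value $j\in[K]$ with probability proportional to $j$. Then $\nu$ has density $u/2$ on $[0,2]$. Its orthonormal polynomials are Jacobi polynomials with $p_j(0)^2=(j+1)^3$, so
$$\Lambda_s=\Big(\sum_{j\le s}p_j(0)^2\Big)^{-1}=\frac4{(s+1)^2(s+2)^2}.$$

| Single task | Fixed $m\ge5$ | Certifiable fraction |
|---|---|---|
| $m\ll K^{2/3}$ | $n\ll K^2$ | $0$ |
| $K^{2/3}\ll m\ll K^{4/5}$ | $K^2\ll n\ll K^4$ | $8/9$ |
| $K^{4/5}\ll m\ll K^{6/7}$ | $K^4\ll n\ll K^6$ | $35/36$ |

With three or four samples per task, the fraction stops at $8/9$ however many tasks are observed.

## 7 Conclusion

Without knowledge of the symbols, the largest certifiable conditional mutual information is $\frac12\ln n+\frac32\ln m$ to leading order, and three samples per task are necessary and sufficient for this law. The coefficient of the $\ln\ln$ term remains undetermined. Our converse for the ceiling covers all tasks, but the exact instance-wise converse covers only noiseless ones.

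## References

[1] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

[2] D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

[3] A. Sordoni et al. Decomposed mutual information estimation for contrastive representation learning. *ICML*, 2021.

[4] Z. Robertson and S. Koyejo. Let's measure information step-by-step: AI-based evaluation beyond vibes. arXiv:2508.05469, 2025.

[5] A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

[6] B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

[7] J. Song and S. Ermon. Multi-label contrastive predictive coding. *NeurIPS*, 2020.

[8] C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

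[9] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

[10] G. Valiant and P. Valiant. Estimating the unseen. *STOC*, 2011.

[11] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

[12] T. Batu and C. Canonne. Generalized uniformity testing. *FOCS*, 2017.

[13] J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 2017.

[14] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

[15] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

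[16] C. X. Mao and B. Lindsay. Estimating the number of classes. *Annals of Statistics*, 2007.

[17] R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 1989.

[18] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 2000.

## Appendix A: Technical Lemmas

An *extended task* may use a blank symbol $*$ in either coordinate. Its information is computed with $*$ treated as an ordinary symbol. In a pattern, every occurrence of $*$ forms its own block.

**Lemma A.1 (Blanks).** *A symmetric $\delta$-certificate remains valid for extended tasks.*

*Proof.* Replace each occurrence of $*$ by an independent uniform choice among $D$ unused symbols. Each new coordinate determines the old one and is obtained from it using independent noise. By data processing, the information is unchanged. The patterns agree except with probability at most $nm^2/D$. Let $D\to\infty$. ∎

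**Lemma A.2 (Symmetrization).** *For every $\delta$-certificate $B$ there is a symmetric one $\bar B$ such that, for all tasks and all $c$, $\Pr[\bar B>c]$ is an average of $\Pr[B>c]$ over relabelings.*

*Proof.* Give every block of every pattern an independent uniform name in $[0,1]$, and apply $B$. This has the same law as applying $B$ to randomly relabeled tasks. Relabeling preserves $\bar I$. ∎

**Lemma A.3 (Covers).** *If every cell of $\mu$ contains a symbol from a set $H$, then $I(\mu)\le\ln|H|$.*

*Proof.* By Jensen's inequality, $e^{I(\mu)}\le\sum_{x,y}\mu(x,y)^2/(\mu^X(x)\mu^Y(y))$. The cells containing a given $x$ contribute at most $\sum_y\mu(x,y)/\mu^X(x)=1$. The same holds for a given $y$. ∎

**Lemma A.4 (Confidence sets).** *With probability at least $1-\delta$, all of $S_2,\dots,S_m,A_X,A_Y$ lie in their confidence sets. On this event, if a true value $S$ has $h_r(S)\le\eta S$ with $\eta\le1/4$, then every $S'$ in its set satisfies $|S'-S|\le4\eta S$.*

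*Proof.* Two uniform $r$-subsets of $[m]$ share exactly $j$ indices with probability at most $\binom rj(r/m)^j$. In task $i$, the covariance of their collision indicators is zero for $j=0$, and at most $\sum_c\mu_i(c)^{2r-j}$ otherwise. Also $\sum_{i,c}\mu_i(c)^{2r-j}\le(nS_r)^{2-j/r}$. Hence
$$\operatorname{Var}\hat S_r\le\frac1{n^2}\sum_{j=1}^r\binom rj\Big(\frac rm\Big)^j(nS_r)^{2-j/r}=\delta2^{-r}h_r(S_r)^2 .$$
The case $r=2$ also applies to each marginal. Chebyshev's inequality and a union bound give the first claim.

The function $h_r(S)$ increases and $h_r(S)/S$ decreases. Therefore $|S'-S|\le h_r(S)+h_r(S')\le2\eta\max\{S,S'\}$. This implies $S'\le2S$, and the second claim follows. ∎

**Lemma A.5 (Matched power sums).** *Consider two extended tasks, each consisting of a possible cell $(*,*)$ and of blank-free cells that have mass at most $p$ and share no symbols. Suppose the power sums of the blank-free masses agree in orders $2,\dots,k$. If $m\le k$, the two pattern laws coincide. If $mp\le1/8$, their distance is at most $\exp(16m(4mp)^k)-1$.*

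*Proof.* Call the power sums $P_r$ and $P_r'$. In both tasks, the two partitions in a pattern are equal. The probability that this partition is at least as coarse as a given one is $\prod_bP_{|b|}$, taken over the blocks $b$ of the given partition with $|b|\ge2$. Möbius inversion proves the first claim.

For the second, draw a $\mathrm{Poi}(m)$ number of samples. By exchangeability, the numbers of blocks of each size are sufficient for the pattern. Represent their law by its generating function in variables $z_1,z_2,\dots$. We work in the commutative Banach algebra of power series with the $\ell_1$ norm on coefficients.

A blank-free cell of mass $w$ contributes the factor $f(mw)$, where
$$f(x)=e^{-x}\Big(1+\sum_{j\ge1}z_j\frac{x^j}{j!}\Big).$$
For complex $|x|\le1/4$, we have $\|f(x)-1\|\le e^{1/2}-1$, so $\|\ln f(x)\|\le2$. Cauchy's estimate gives $\ln f(x)=\sum_{r\ge1}g_rx^r$ with $\|g_r\|\le2\cdot4^r$ and $g_1=z_1-1$. Blank mass $w$ contributes $\exp(mwg_1)$. The generating function is therefore
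$$\exp\Big(mg_1+\sum_{r\ge2}m^rP_rg_r\Big).$$
Since $|P_r-P_r'|\le p^{r-1}$, the two exponents differ in norm by at most $b=16m(4mp)^k$. Each generating function has norm one, so the Poissonized laws are at distance at most $(e^b-1)/2$.

This distance is the Poisson average of the distances at fixed sample sizes, which are nondecreasing in the size. Finally, $\Pr[\mathrm{Poi}(m)\ge m]\ge1/2$. ∎

**Lemma A.6 (Quadrature).** *Let $\nu$ be a probability measure on a bounded subset of $(0,\infty)$, and let $0<\lambda<\Lambda_s(\nu)$. There is a finitely supported measure on $(0,\infty)$, with at least $2s+1$ atoms and total mass $1-\lambda$, whose moments of orders $1,\dots,2s+1$ equal those of $\nu$.*

*Proof.* Let $f\ne0$ have degree at most $s$. Then $\int uf^2d\nu>0$. Otherwise $\nu$ would be carried by at most $s$ positive points, giving $\Lambda_s=0$. Moreover,
$$\int f^2d\nu-\lambda f(0)^2\ge(1-\lambda/\Lambda_s)\int f^2d\nu>0 .$$
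Define $\mathcal L(f)=\int f\,d\nu-\lambda f(0)-\eta\sum_{j=1}^{2s+1}f(j)$. For small $\eta>0$, both $\mathcal L(f^2)$ and $\mathcal L(uf^2)$ are positive definite on polynomials of degree at most $s$.

Give this space the inner product $\langle f,g\rangle=\mathcal L(fg)$, and define a positive definite operator $M$ by $\langle Mf,g\rangle=\mathcal L(ufg)$. Then $M^j1=u^j$ for $j\le s$, and consequently $\langle M^j1,1\rangle=\mathcal L(u^j)$ for $j\le2s+1$. Take the spectral measure of $M$ at the vector $1$, and add mass $\eta$ at each of $1,\dots,2s+1$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 5.1

Fix a task $i$ and a cell $(x,y)$ of mass $p$. Put
$$\psi=(1-q(p)^2)_+\in[0,1],\quad v=\frac{\mu_i^X(x)}{A_X},\quad v'=\frac{\mu_i^Y(y)}{A_Y},\quad \varrho=\frac p{\mu_i^X(x)\mu_i^Y(y)} .$$
Since $\psi\le\theta(q)p$, the condition on $\ell$ gives $\varrho\ge\psi e^\ell/(vv')$. The inequalities $1+\psi z\ge z^\psi$ and $\ln v\le v/e$ yield
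$$\ln(1+\varrho)\ge\psi\ell-(v+v')/e .$$
Since $\mathbb E_{\mu_i}[1/\varrho]\le1$, Jensen's inequality gives $\mathbb E_{\mu_i}\ln(1+\varrho)\le I(\mu_i)+\ln2$. Together with $\psi\le1$, this shows
$$\ell\,\mathbb E_{\mu_i}\psi\le\min\{I(\mu_i),\ell\}+\ln2+\mathbb E_{\mu_i}[v+v']/e .$$
Average over $i$. The left side becomes at least $\ell F(q)$, and the last two terms become $\ln2+2/e<3/2$. ∎

### B.2 Proof of Theorem 5.2

Work on the event of Lemma A.4. Every pair $(q,\ell)$ allowed in $B^\star$ satisfies the hypothesis of Theorem 5.1, and $\underline F(q)\le F(q)$. Hence
$$B^\star\le\frac1n\sum_i\min\{I(\mu_i),2\ln T\}\le\bar I .$$

Now suppose $TS_3\ge\ln^6T$. Monotonicity of $\ell_p$ norms gives $nS_2\ge(nS_3)^{2/3}$. We also have $A_X,A_Y\ge S_2$ and $S_2^2\le S_3$. It follows that
$$nm^2S_2\ge\ln^4T,\qquad \frac{S_3}{S_2A_XA_Y}\le\frac{S_3}{S_2^3}\le\frac n{S_3}\le T^2 .$$
Let $\ell=\ln\frac{S_3}{4S_2A_XA_Y}\le2\ln T$. If $\ell<0$, or if $T$ is bounded in terms of $\delta$, the claim follows from $B^\star\ge0$.

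Otherwise, Lemma A.4 shows that the sets for $S_2,S_3,A_X,A_Y$ have relative width at most $C_\delta/\ln T$. In particular, $\bar A_X\bar A_Y\le2A_XA_Y$. For $q(u)=1-uS_2/S_3$ we have $\theta(q)=2S_2/S_3$, so $(q,\ell)$ is allowed. Finally, $\underline F(q)\ge S_2^2/S_3-C_\delta/\ln T$. Multiplying by $\ell$ completes the proof. ∎

### B.3 Proof of Theorem 5.3

For $m\le2$, every pattern is produced with certainty by a point mass at one of $(0,0)$, $(0,*)$, $(*,0)$, $(*,*)$. These extended tasks have zero information. By Lemma A.1, $\Pr[B>0]\le\delta$ for each fixed list of patterns, which proves part 1.

Part 2 rests on the following statement about one task.

**Proposition B.1.** *Let $m\ge3$ and $0<t\le1/m$. For every task $\mu$ there is a random extended task $\mu'$ such that, surely,*
$$I(\mu')\le\ln(1/t)+3\ln\ln(1/t)+C,$$
*and the pattern law of $m$ samples from $\mu'$, averaged over $\mu'$, is within $C_1m^3t^2$ of that of $\mu$. Here $C_1\ge1$ is universal.*

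Apply the proposition independently to each task, with $t=\sqrt{\delta/(C_1T)}$. The joint law of the patterns changes by at most $\delta$. Conditionally on the modified tasks, Lemma A.1 shows that $B$ exceeds their common information bound with probability at most $\delta$. This proves part 2.

*Proof of Proposition B.1.* Put $L=6\ln(1/t)$. We keep the frequent symbols and replace most rare ones by a few enlarged copies, preserving all pair-collision probabilities on average.

**Step 1: Removing very small masses.** Replace every symbol of mass below $t^2$ by $*$. This changes the pattern with probability at most $m^2t^2$, and leaves at most $t^{-2}$ non-blank symbols on each side. Next, move every cell of mass below $t^6$ to $(*,*)$. The mass moved is at most $4t^2$, so the pattern changes with probability at most $4mt^2$. From now on, $\mu$ denotes the resulting extended task.

**Step 2: Types and kernels.** A non-blank symbol is *heavy* if its mass exceeds $t$. All other non-blank symbols, including those introduced later, are *light*.

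The *type* of a pair is obtained by writing $\circ$ for each coordinate that is not heavy. Let $\pi$ be the law of the type, and put $o=(\circ,\circ)$. Let $\mathcal A$ be the set of types of positive mass that contain a $\circ$. Then $|\mathcal A|\le3/t$.

A *refinement* is any extended task with type law $\pi$. For a refinement, define
$$f_v(a)=\Pr[\text{the pair contains }v\mid\text{type }a],\qquad e_c=\Pr[c\mid\text{type }o],$$
where $v$ is a light symbol and $c$ is a cell with two light symbols. Quantities conditioned on a null type are zero.

Colour an unordered pair of samples according to whether they share only a light $X$-symbol, only a light $Y$-symbol, or both. Leave it uncoloured otherwise. The types and colours determine the pattern. Given types $a,a'$, the three colours have probabilities
$$\sum_xf_x(a)f_x(a')-D,\qquad \sum_yf_y(a)f_y(a')-D,\qquad D=\mathbf 1\{a=a'=o\}\sum_ce_c^2 . \tag{1}$$
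We call this triple the *kernel* $\kappa(a,a')$, and write $|\kappa|$ for its sum. Below, $f_v$, $e_c$ and $\kappa$ refer to $\mu$.

**Step 3: Freezing symbols.** Initially all light symbols of $\mu$ are *active*. Let $U(a)=\sum_{v\text{ active}}f_v(a)$. A cell with two light symbols is *kept* if it contains a frozen symbol, and *open* otherwise. Freeze active symbols one at a time, as long as one of the following rules applies.

- **Rule 1.** Freeze $v$ if $f_v(a)>U(a)/(48L^2)$ for some $a$.
- **Rule 2.** Freeze $v$ if $\sum_{c\ni v,\ c\text{ kept}}e_c>(1-1/L)f_v(o)$.

Initially $U(a)\le2$. Each use of Rule 1 for type $a$ requires $U(a)\ge t^6$, by Step 1, and multiplies $U(a)$ by at most $1-1/(48L^2)$. Thus
$$\text{Rule 1 freezes at most }CL^3/t\text{ symbols.} \tag{2}$$
Freezing $v$ by Rule 2 adds at most $f_v(o)/L$ to the sum of $e_c$ over kept cells. Since $\sum_vf_v(o)\le2$,
$$\text{kept cells with no symbol frozen by Rule 1 have total mass at most }2/L. \tag{3}$$

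At termination, for active $v$, let $\sigma_v=\sum_{c\ni v,\ c\text{ kept}}e_c/f_v(o)$, with $\sigma_v=0$ if $f_v(o)=0$. Then $\sigma_v\le1-1/L$.

**Step 4: The skeleton.** Define a refinement as follows.

- Types outside $\mathcal A$ are unchanged.
- In a type $a\in\mathcal A\setminus\{o\}$, a frozen symbol has conditional probability $f_v(a)$, and an active one has $\sigma_vf_v(a)$.
- In type $o$, retain the kept cells and the cells that pair a frozen symbol with $*$.

In each $a\in\mathcal A$, assign the remaining conditional mass $R(a)$ to the pair obtained by writing $*$ for every $\circ$. In this skeleton, frozen symbols have vectors $f_v$ and active symbols have vectors $\sigma_vf_v$.

Let $\Phi(a)=\sum_{v\text{ active}}(1-\sigma_v)f_v(a)$. Each unit of released mass is counted at most twice in $\Phi(a)$. Therefore
$$U(a)/L\le\Phi(a)\le2R(a). \tag{4}$$

**Step 5: Templates.** We restore the missing collisions using two kinds of template $g$, each with a coefficient $b_g$.

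- For an open cell $c=(x,y)$, the template has two new symbols, with vectors $e_cf_x/f_x(o)$ and $e_cf_y/f_y(o)$. In type $o$ they occur only together, with conditional probability $e_c$. Its coefficient is $1$.
- For an active $v$, the template has one new symbol, on the same side as $v$, with vector $f_v$. In type $o$ it is paired with $*$. Its coefficient is
$$1-\sigma_v^2-\sum_{c\ni v,\ c\text{ open}}\big(e_c/f_v(o)\big)^2 .$$

The latter coefficient lies in $[0,2(1-\sigma_v)]$, because the ratios in the sum add up to at most $1-\sigma_v$.

Add the contributions to (1) of the skeleton and of all templates, weighted by their coefficients. Each product $f_v(a)f_v(a')$ and each $e_c^2$ then has total coefficient one. The sum is therefore exactly $\kappa$.

Let $H_g(a)$ be the conditional mass occupied by template $g$ in type $a$, and let $W_g=\sum_a\pi(a)H_g(a)$. Since Rule 1 no longer applies, (4) gives
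$$H_g(a)\le\frac{U(a)}{48L^2}\le\frac{R(a)}{24L},\qquad W_g\le2t,\qquad \sum_gb_gH_g(a)\le3\Phi(a)\le6R(a).$$

Enlarge each template by the largest factor $\beta_g$ for which $\tilde H_g=\beta_gH_g$ and $\tilde W_g=\beta_gW_g$ satisfy
$$\tilde H_g(a)\le R(a)/L\ \text{ for all }a\in\mathcal A,\qquad \tilde W_g\le48t. \tag{5}$$
Then $\beta_g\ge24$. With $\lambda_g=b_g/\beta_g^2$, we obtain
$$\sum_g\lambda_g\tilde H_g(a)\le R(a)/4,\qquad \sum_g\lambda_g\tilde W_g\le1/4. \tag{6}$$
Every template makes some constraint in (5) with positive right side tight. Summing over these constraints and using (6),
$$\sum_g\lambda_g\le\frac{L|\mathcal A|}4+\frac1{192t}\le\frac Lt .$$

**Step 6: The random task.** Draw independent $N_g\sim\mathrm{Poi}(\lambda_g)$. Call $N$ *admissible* if $\sum_gN_g\tilde H_g(a)\le R(a)$ for all $a\in\mathcal A$ and $\sum_gN_g\le3L/t$.

If $N$ is admissible, form $\mu'$ by inserting $N_g$ copies of each enlarged template into the skeleton. Every copy uses its own symbols and takes its mass from the reserves $R(a)$. Otherwise, let $\mu'$ be the skeleton. In both cases, $\mu'$ is a refinement whose light symbols have mass at most $48t$.

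Let $\kappa^0$ be the kernel of the skeleton, and let $\kappa^g$ be the contribution of one enlarged copy. Kernels scale quadratically, so
$$\kappa=\kappa^0+\sum_g\lambda_g\kappa^g,\qquad |\kappa^g|(a,a')\le\tilde H_g(a)\tilde H_g(a'). \tag{7}$$
The kernel $\kappa'$ of $\mu'$ is $\kappa^0+\sum_gN_g\kappa^g$ for admissible $N$, and $\kappa^0$ otherwise.

Let $\Omega$ be the event that $N$ is admissible and remains so after any one copy is added. For weights $z_g\in[0,1]$,
$$\mathbb E\exp\Big(\sum_gz_gN_g\Big)\le\exp\Big((e-1)\sum_gz_g\lambda_g\Big).$$
Apply Markov's inequality with $z_g=L\tilde H_g(a)/R(a)$ and threshold $L-1$, for each $a$ with $R(a)>0$. Apply it also with $z_g=1$ and threshold $3L/t-1$. This gives
$$\Pr[\Omega^c]\le(|\mathcal A|+1)e^{1-L/2}\le11t^2. \tag{8}$$

**Step 7: The information of $\mu'$.** Collect the heavy symbols, both blanks, the symbols frozen by Rule 1, and the symbols of all inserted copies. By (2) and admissibility, this set has size at most $CL^3/t$. It meets every cell except those in (3).

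Let $E$ indicate the exceptional cells. Given $E=1$, the variable $X$ takes at most $t^{-2}$ values. Lemma A.3 gives
$$I(\mu')\le\ln2+I(X;Y|E)\le\ln2+\ln\frac{CL^3}t+\frac2L\ln t^{-2}.$$
The last term equals $2/3$, which proves the information bound.

**Step 8: Making the colours independent.** For a kernel $k$, let $Q_k$ be the following law. Draw $m$ types independently from $\pi$, and then colour all pairs independently according to $k$. We claim that a refinement with kernel $k$ and light masses at most $t'$ produces types and colours within $16m^3t'^2$ of $Q_k$.

Condition on the types, and fix a test function $h$ with values in $[0,1]$. Replace the colours $\xi_\alpha$ by independent copies $\xi'_\alpha$, one pair $\alpha$ at a time. Write $0$ for "uncoloured". Let $V$ denote the other colours at the current step, and put $\Delta_j(V)=h(j,V)-h(0,V)$. The change in expectation is
$$\sum_{j=1}^3\mathbb E\big[(\mathbf 1\{\xi_\alpha=j\}-\mathbf 1\{\xi'_\alpha=j\})\,\Delta_j(V)\big].$$
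If we erase from $V$ the colours of pairs meeting $\alpha$, this expression vanishes by independence. Its absolute value is therefore at most
$$2\sum_{\alpha':\,|\alpha'\cap\alpha|=1}\big(\Pr[\xi_\alpha\ne0,V_{\alpha'}\ne0]+\Pr[\xi'_\alpha\ne0,V_{\alpha'}\ne0]\big).$$
A fresh sample shares a light symbol with any given sample with probability at most $2t'$. After averaging over types, each displayed probability is thus at most $4t'^2$. There are at most $m^3$ choices of $(\alpha,\alpha')$, which proves the claim.

We apply the claim to $\mu$ and, conditionally on $N$, to $\mu'$. It remains to compare $\mathbb E\,Q_{\kappa'}$ with $Q_\kappa$.

**Step 9: Averaging the kernel.** Again fix the types and $h$. Switch the pairs from $\kappa'$ to $\kappa$ one at a time. At pair $\alpha$, the change is
$$\sum_j\mathbb E\big[(\kappa'_{\alpha,j}-\kappa_{\alpha,j})\,d_j(N)\big],\qquad d_j(N)=\mathbb E[\Delta_j(V)\mid N]\in[-1,1].$$
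We use the Poisson identity $\mathbb E[N_gG(N)]=\lambda_g\mathbb E\,G(N+\mathbf 1_g)$, where $\mathbf 1_g$ adds one copy of $g$. By (7), $\sum_g\lambda_g|\kappa^g_\alpha|\le1$. The identity therefore shows that replacing $\kappa'_\alpha$ by $\kappa^0_\alpha+\sum_gN_g\kappa^g_\alpha$ costs at most $\Pr[\Omega^c]$. The resulting expression equals
$$\sum_{j,g}\lambda_g\kappa^g_{\alpha,j}\,\mathbb E\big[d_j(N+\mathbf 1_g)-d_j(N)\big].$$
On $\Omega$, adding a copy of $g$ changes the conditional law of $V$ by at most $\sum_{\alpha'\ne\alpha}|\kappa^g_{\alpha'}|$ in total variation. The total change at $\alpha$ is hence at most
$$3\Pr[\Omega^c]+2\sum_g\lambda_g\sum_{\alpha'\ne\alpha}|\kappa^g_\alpha|\,|\kappa^g_{\alpha'}| .$$

Now average over types. By (7) and $\tilde H_g\le1$, the product has mean at most $\tilde W_g^3$ for overlapping pairs and at most $\tilde W_g^4$ for disjoint pairs. Summing over $\alpha$ and using (5), (6), (8) and $mt\le1$, we get
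$$\mathrm{TV}(\mathbb E\,Q_{\kappa'},Q_\kappa)\le C(m^2t^2+m^3t^2+m^4t^3)\le Cm^3t^2 .$$
Steps 1, 8 and 9 together bound the distance between the pattern laws. ∎

### B.4 Proof of Theorem 6.1

The laws $\nu_K$ have uniformly bounded supports, so their moments converge. Moreover,
$$S_r=K^{1-r}\int u^{r-1}d\nu_K\ge K^{1-r},$$
where the inequality holds because there are at most $K$ cells. For the same reason, $\nu_K([0,\eta))\le\eta$ for all $\eta>0$. Hence $\nu$ has no atom at zero.

**Part 1.** The case $s=0$ is trivial, since $\Lambda_0=1$. Let $s\ge1$. For large $K$ we have $m\ge2s+1$, and for $2\le r\le2s+1$,
$$nm^rS_r\ge nm(m/K)^{r-1}\ge\min\{\Gamma_{2s+1},K\}\to\infty .$$
On the event of Lemma A.4, the confidence sets of these $S_r$ have relative width $o(1)$. So do those of $A_X,A_Y\ge S_2$.

Let $q_0$ attain $\Lambda_s(\nu)$, and put $q(u)=q_0(Ku)$. Then $\underline F(q)=1-\Lambda_s(\nu)+o(1)$ and $\theta(q)=K\theta(q_0)$. Since $\ell_K\le\ln K\le2\ln T$, the value
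$$\ell=\ell_K-\ln\big(2\max\{1,\theta(q_0)\}\big)$$
is allowed in $B^\star$ for large $K$. The claim follows because $\ell_K\to\infty$.

**Part 2.** If $\Lambda_s(\nu)=0$, the claim follows from validity and $\bar I\le\ln K$. Otherwise, choose $0<\lambda<\Lambda_s(\nu)$ with $\lambda>\Lambda_s(\nu)-\varepsilon$. Let the measure of Lemma A.6 have distinct atoms $u_j$ with weights $w_j$. Put $N_j=\lfloor Kw_j/u_j\rfloor$, and consider the equations
$$\sum_j\frac{N_j}Kv_j^{\,r}=\int u^{r-1}d\nu_K,\qquad r=2,\dots,2s+2 .$$
Their limits as $K\to\infty$ are solved by $v_j=u_j$. The Jacobian in any $2s+1$ of the variables is a Vandermonde matrix with nonzero row and column scalings, so it is invertible. The implicit function theorem gives exact solutions $v_j\to u_j$ for large $K$.

Let $\mu'$ have $N_j$ cells of mass $v_j/K$ for each $j$, with no shared symbols. Their total mass tends to $1-\lambda$. Put the remaining mass on $(*,*)$. Then
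$$I(\mu')=(1-\lambda+o(1))\ln K,$$
and the power sums of $\mu'$ and $\mu^{(K)}$ agree in orders $2,\dots,2s+2$.

Apply Lemma A.5 with $k=2s+2$ and $p=O(1/K)$. For those $K$ with $m\le k$, the pattern laws coincide. For the others, $\Gamma_{k+1}\to0$ gives $nm^{k+1}/K^k\to0$, and in particular $mp\to0$. In both cases, the joint laws of the $n$ patterns are at distance $o(1)$.

By Lemma A.1, $\Pr[B>I(\mu')]\le\delta$ when all tasks equal $\mu'$. Under the original tasks, this probability is therefore at most $\delta+o(1)$. Since $1-\lambda<1-\Lambda_s(\nu)+\varepsilon$, the claim follows. ∎
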